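# STRONG CONVERGENCE OF A HYBRID ALGORITHM ON BOUNDED SETS FOR CLOSED QUASI-ϕ-ASYMPTOTICALLY NONEXPANSIVE MAPPINGS WITHOUT A COMMON FIXED POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the strong convergence theorem of Zhang and Su to families that need not have a common fixed point. The mappings are closed and quasi-ϕ-asymptotically nonexpansive on a bounded closed convex subset of a reflexive, smooth, locally uniformly convex space. Let $r^*$ be the unknown least value of the largest distance to their fixed point sets, and let $\theta>0$. A new hybrid algorithm converges strongly to the generalized projection of the initial point onto the set of points within $(1+\theta)r^*$ of every fixed point set. This is the common fixed point set whenever the latter is nonempty. We determine exactly which tolerance functions can replace $(1+\theta)r^*$. For all others, including $\theta=0$, no deterministic method based on evaluating the mappings succeeds, even in $\mathbb R^3$. Boundedness cannot be omitted either. For finitely many continuous mappings with unknown Hölder error bounds, we obtain the exact optimum.

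*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25, 90C25.

*Key words and phrases.* Hybrid algorithm, quasi-ϕ-asymptotically nonexpansive, inconsistent family, strong convergence, generalized projection.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and write $F(T)$ for the fixed point set of $T:C\to C$. Following Goebel and Kirk [9], $T$ is called asymptotically nonexpansive if its powers $T^n$ have Lipschitz constants $k_n\to1$. In a smooth space one may replace the squared distance by Alber's functional $\phi$ and compare only with fixed points. This leads to the quasi-ϕ-asymptotically nonexpansive mappings, defined in Section 2.

In 2003, Nakajo and Takahashi [16] obtained strong convergence for a nonexpansive mapping in a Hilbert space by projecting the initial point onto outer approximations of $F(T)$. In 2008, Takahashi, Takeuchi and Kubota [20] introduced the shrinking form of this method, in which the approximations decrease.

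In 2009, Zhang and Su [26] studied the following scheme for a family $\{T_i\}_{i\in I}$:

$$\begin{cases}x_0\in C,\quad Q_0=C,\\ z_{n,i}=J^{-1}(\beta_nJx_n+(1-\beta_n)JT_i^nx_n),\\ y_{n,i}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_i^nz_{n,i}),\\ C_n=\{v\in C:\phi(v,y_{n,i})\le\phi(v,x_n)+\eta_{n,i}\text{ for all }i\in I\},\\ Q_n=\{v\in Q_{n-1}:\langle x_n-v,Jx_0-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x_0.\end{cases}\tag{1.1}$$

Here $J$ is the duality mapping, $\Pi$ is the generalized projection, and the explicit corrections $\eta_{n,i}$ tend to zero. Their main result is as follows.

**Theorem ZS.** *Suppose that $E$ is uniformly convex and uniformly smooth, $C$ is bounded, and each $T_i$ is uniformly Lipschitzian and quasi-ϕ-asymptotically nonexpansive. If $F=\bigcap_iF(T_i)\ne\emptyset$, $\limsup_n\alpha_n<1$ and $\beta_n\to1$, then the sequence (1.1) converges strongly to $\Pi_Fx_0$.*

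Related theorems allow more general spaces, mappings and errors; see Kimura and Takahashi [14], Xu, Zhang, Kang and Su [24], Qin and Wang [18], Hao [11], Tomizawa [21] and, recently, Uba [23]. These convergence theorems assume $F\ne\emptyset$. Bauschke, Chen and Wang [3] showed in Hilbert spaces that, when the target set is empty, the shrinking method either stops or diverges to infinity.

For convex sets with empty intersection, the usual substitute for a common point is a minimizer of a proximity function; see Combettes [7], Combettes and Bondon [8], Yamada [25] and the survey [6]. Those least-squares methods use the projections onto the sets. Censor, Mansour and Reem [5] find best approximation pairs for two intersections in Euclidean space from the projections onto the constituent sets. The level methods of [15, 2] use values of the function being minimized. In the setting of Theorem ZS, neither the projection onto $F(T_i)$ nor the distance to it is available.

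The aim of this paper is to remove the assumption $F\ne\emptyset$ while using only values of the mappings. We keep $C$ bounded, take $E$ reflexive, smooth and locally uniformly convex, and require the mappings to be closed rather than uniformly Lipschitzian. In the simplest case, put

$$\rho(x)=\sup_{i\in I}d(x,F(T_i)),\qquad r^*=\min_{x\in C}\rho(x),$$

and fix a tolerance function $\tau$ with $\tau(0)=0$ and $\tau(r)\ge r$. The set $\{x\in C:\rho(x)\le\tau(r^*)\}$ is always nonempty, and it equals $F$ when $F\neq\emptyset$.

Theorem 3.1 gives strong convergence to the generalized projection of $x_0$ onto this set, provided that, for every $r>0$,

$$\lim_{s\uparrow r}\tau(s)=\tau(r)\qquad\text{and}\qquad\lim_{s\uparrow r}\frac{(r-\tau(s))_+}{r-s}=0.\tag{1.2}$$

Theorem 3.7 shows that, if (1.2) fails, no deterministic method based on evaluations achieves this, even for two firmly nonexpansive mappings in $\mathbb R^3$. Thus our algorithm attains every tolerance that any such method can attain. Theorem 3.8 shows that boundedness of $C$ cannot be omitted. Theorem 3.5 removes the tolerance for finitely many continuous mappings with Hölder error bounds.

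The contribution lies in the case $F=\emptyset$ and in the exact criterion (1.2). Several ingredients are borrowed. Lower models and their level sets come from cutting-plane and level methods [13, 15], and the use of Mosco convergence follows [14]. Two consecutive powers of a mapping are also used by Sipoș [19]. The negative results combine a resisting oracle [17] with a diagonal argument of the kind used by Gold [10].

## 2. Preliminaries

Throughout, $E$ is a real reflexive, smooth and locally uniformly convex Banach space. The last property means that $\|v_k\|\to\|u\|$ and $\|u+v_k\|\to2\|u\|$ imply $v_k\to u$. It implies strict convexity. It also implies the Kadec–Klee property: if $v_k\rightharpoonup u$ and $\|v_k\|\to\|u\|$, then $v_k\to u$.

The duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a norm-to-weak continuous bijection. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.\tag{2.1}$$

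The function $f\mapsto\phi(x,J^{-1}f)$ is convex, and $v\mapsto\phi(v,y)-\phi(v,x)$ is affine. For a nonempty closed convex set $K$, the points $\Pi_Kx$ and $P_Kx$ are the unique minimizers over $K$ of $\phi(\cdot,x)$ and $\|\cdot-x\|$, respectively.

*Remark 2.1.* Our assumptions hold if $E$ is reflexive, smooth and strictly convex and both $E$ and $E^*$ have the Kadec–Klee property. Indeed, let $u,v_k$ be unit vectors with $\|u+v_k\|\to2$, and let $f_k$ be a unit functional norming $u+v_k$. Then $\langle u,f_k\rangle\to1$, so $f_k\to Ju$ weakly and hence strongly. Therefore $\langle v_k,Ju\rangle\to1$, so $v_k\to u$ weakly and hence strongly.

Unless stated otherwise, $C\subset E$ is nonempty, bounded, closed and convex. A mapping $T:C\to C$ is *closed* if its graph is closed. It is *quasi-ϕ-asymptotically nonexpansive* if $F(T)\ne\emptyset$ and there are $k_n\ge1$ with $k_n\to1$ such that $\phi(q,T^nx)\le k_n\phi(q,x)$ for $q\in F(T)$, $x\in C$ and $n\geq1$.

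We need only the weaker property

$$F(T)\ne\emptyset,\qquad\phi(q,T^nx)\le\phi(q,x)+\xi_n\quad(q\in F(T),\ x\in C,\ n\ge1),\tag{2.2}$$

where $0\le\xi_n\to0$. This is the intermediate sense of [18]. For a quasi-ϕ-asymptotically nonexpansive mapping, take $\xi_n=(k_n-1)M$, where $M$ bounds $\phi$ on $C\times C$.

We next describe how distances to several sets are combined. Let $W$ be a set of finitely supported functions $\omega:I\to[0,\infty)$ such that each $i\in I$ has $\omega_i>0$ for some $\omega\in W$. We call

$$N(a)=\sup_{\omega\in W}\sum_{i\in I}\omega_ia_i\in[0,\infty],\qquad a\in[0,\infty)^I,\tag{2.3}$$

a *gauge*. It is monotone and sublinear, and it vanishes only at $0$.

**Example 1.** The function $\sup_ia_i$ is a gauge for any $I$. For countable $I$ and summable $\lambda_i>0$, so is the least-squares gauge $(\sum_i\lambda_ia_i^2)^{1/2}$. Adding to $W$ all positive multiples of the $i$th unit weight makes $a_i=0$ a hard constraint.

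A *tolerance function* is any $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$ and $\tau(r)\ge r$. It is *admissible* if (1.2) holds for every $r>0$.

**Example 2.** A continuous tolerance function with $\tau(r)>r$ for all $r>0$ is admissible. This includes $\tau(r)=(1+\theta)r$ with $\theta>0$. The identity is not admissible.

**Example 3.** Averaging the mappings does not solve our problem. On $[0,1]$, let $T_1x=0$ and $T_2x=x+\varepsilon(1-x)$, where $0<\varepsilon<1$. The largest distance to the two fixed point sets is least at $1/2$. The fixed point of $(T_1+T_2)/2$ is $\varepsilon/(1+\varepsilon)$.

We shall use the following lemmas.

**Lemma 2.2** ([1]). *If $K\subset E$ is nonempty, closed and convex, then $\phi(v,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(v,x)$ for $v\in K$ and $x\in E$.*

**Lemma 2.3.** *We have $\phi(u,v_k)\to0$ if and only if $v_k\to u$.*

*Proof.* Sufficiency follows from the norm-to-weak continuity of $J$. Conversely, let $\phi(u,v_k)\to0$. By (2.1), $\|v_k\|\to\|u\|$ and $\langle u,Jv_k\rangle\to\|u\|^2$. We may assume $u\ne0$. Then

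$$\|u+v_k\|\ge\langle u+v_k,Jv_k\rangle/\|v_k\|\to2\|u\|,$$

and local uniform convexity applies. □

For nonempty closed convex subsets of $C$, write $K_n\to K$ for Mosco convergence. This means that every point of $K$ is a strong limit of points $v_n\in K_n$, and that all weak cluster points of any sequence $v_n\in K_n$ belong to $K$. A decreasing sequence converges to its intersection.

The next lemma is essentially due to Tsukada [22] and to Ibaraki, Kimura and Takahashi [12].

**Lemma 2.4.** *If $K_n\to K$, $x_0\in E$ and $w_n\to w$, then $\Pi_{K_n}x_0\to\Pi_Kx_0$ and $P_{K_n}w_n\to P_Kw$.*

*Proof.* Put $p_n=\Pi_{K_n}x_0$ and $p=\Pi_Kx_0$. Approximating $p$ by points of $K_n$ gives $\limsup_n\phi(p_n,x_0)\le\phi(p,x_0)$. By weak lower semicontinuity, every weak cluster point of $\{p_n\}$ minimizes $\phi(\cdot,x_0)$ over $K$. Hence $p_n\rightharpoonup p$ and $\phi(p_n,x_0)\to\phi(p,x_0)$. It follows that $\|p_n\|\to\|p\|$, so $p_n\to p$.

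The same argument shows that $P_{K_n}w_n-w_n\rightharpoonup P_Kw-w$, with convergence of norms. This gives the second assertion. □

**Lemma 2.5.** *Let $\rho_n:C\to[0,\infty]$ be a nondecreasing sequence of convex lower semicontinuous functions, with $\rho_\infty=\sup_n\rho_n\not\equiv\infty$. For $n\le\infty$, put*

$$r_n=\min_C\rho_n,\qquad S_n(t)=\{x\in C:\rho_n(x)\le t\}.$$

*Then $r_n\uparrow r_\infty$. Moreover, $S_n(t_n)\to S_\infty(t)$ whenever*

$$t_n\ge r_n,\qquad t_n\to t<\infty,\qquad r_\infty-t_n\le\varepsilon_n(r_\infty-r_n)\ \text{ for large }n,\tag{2.4}$$

*where $0\le\varepsilon_n\to0$.*

*Proof.* The minima exist because $C$ is weakly compact. Let $\bar r=\lim_nr_n\le r_\infty$. The sets $S_n(\bar r)$ are nonempty, weakly compact and decreasing. At a common point of these sets, $\rho_\infty\le\bar r$. Thus $\bar r=r_\infty$.

Suppose that $v_n\in S_n(t_n)$ and $v_{n_k}\rightharpoonup v$. For each $m$,

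$$\rho_m(v)\le\liminf_k\rho_m(v_{n_k})\le\lim_kt_{n_k}=t.$$

Hence $v\in S_\infty(t)$.

Now let $v\in S_\infty(t)$, and let $c_n$ minimize $\rho_n$. Put $\lambda_n=(t-t_n)_+/(t-r_n)$ if $t>r_\infty$, and $\lambda_n=\varepsilon_n$ if $t=r_\infty$. In both cases $\lambda_n\to0$. For large $n$, the point $v_n=(1-\lambda_n)v+\lambda_nc_n$ satisfies

$$\rho_n(v_n)\le t-\lambda_n(t-r_n)\le t_n.$$

Since $C$ is bounded, $v_n\to v$. □

Fix $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ with $\limsup_n\alpha_n<1$. For $T$ satisfying (2.2), $u\in C$ and $n\ge1$, define

$$\begin{cases}z=\Pi_CJ^{-1}(\beta_nJu+(1-\beta_n)JT^nu),\\ y^j=J^{-1}(\alpha_nJu+(1-\alpha_n)JT^{n+j}z),\quad j=0,1,\\ D_n(u)=\{v\in C:\phi(v,y^j)\le\phi(v,u)+\xi_n+\xi_{n+j},\ j=0,1\}.\end{cases}\tag{2.5}$$

The projection $\Pi_C$ ensures that $z$ lies in the domain of $T$.

**Lemma 2.6.** *Let $T:C\to C$ be closed and satisfy (2.2).*

(a) *$D_n(u)$ is closed and convex and contains $F(T)$.*

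(b) *If $n_k\to\infty$, $u_k\to u$ in $C$ and $u\in D_{n_k}(u_k)$ for all $k$, then $u\in F(T)$.*

(c) *$F(T)$ is closed and convex.*

*Proof.* (a) The inequalities defining $D_n(u)$ are affine in $v$. Let $q\in F(T)$. Lemma 2.2, convexity and (2.2) give $\phi(q,z)\le\phi(q,u)+\xi_n$. Hence

$$\phi(q,T^{n+j}z)\le\phi(q,u)+\xi_n+\xi_{n+j}.\tag{2.6}$$

Using convexity once more, we get $q\in D_n(u)$.

(b) Let $z_k,y_k^j$ be the points in (2.5) corresponding to $n_k,u_k$. Fix $j\in\{0,1\}$ and put $v_k=T^{n_k+j}z_k$. Since $\phi(u,u_k)\to0$, the hypothesis gives $\phi(u,y_k^j)\to0$. Thus $y_k^j\to u$ by Lemma 2.3, and

$$(1-\alpha_{n_k})(Jv_k-Ju_k)=Jy_k^j-Ju_k\rightharpoonup0.$$

Consequently $Jv_k\rightharpoonup Ju$. For $q\in F(T)$ we have the identity

$$\phi(u,v_k)=\phi(q,v_k)-\phi(q,u)-2\langle u-q,Jv_k-Ju\rangle.$$

By (2.6) and $\phi(q,u_k)\to\phi(q,u)$, the right side has upper limit at most $0$. Hence $v_k\to u$.

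We have shown that $T^{n_k}z_k\to u$ and $T(T^{n_k}z_k)\to u$. Since $T$ is closed, $Tu=u$.

(c) Let $u$ belong to the closed convex hull of $F(T)$. By (a), $u\in D_n(u)$ for every $n$. By (b), $u\in F(T)$. □

## 3. Main results

For a family $\{T_i\}_{i\in I}$ and a gauge $N$, write $F_i=F(T_i)$, $F=\bigcap_iF_i$ and

$$\rho(x)=N\big((d(x,F_i))_{i\in I}\big),\qquad r^*=\inf_C\rho,\qquad S(t)=\{x\in C:\rho(x)\le t\}.$$

Let $D_{n,i}$ denote the sets (2.5) for $T_i$.

A *schedule* is a sequence of pairs $(\theta_n,I_n)$, with $\theta_n>0$ and $I_n\subset I$, having the following property. For every $i\in I$ and every positive rational $\theta$, there are infinitely many $n$ with $\theta_n=\theta$ and $i\in I_n$. One may always take $I_n=I$. If $I$ is countable, each $I_n$ may be a singleton.

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a reflexive, smooth and locally uniformly convex Banach space $E$. Let $\{T_i\}_{i\in I}$ be a nonempty family of closed self-mappings of $C$, each satisfying (2.2) with its own sequence $\{\xi_{n,i}\}$. Let $N$ be a gauge for which $r^*<\infty$, let $\tau$ be an admissible tolerance function, and let $(\theta_n,I_n)$ be a schedule. Suppose that $\alpha_n,\beta_n\in[0,1]$ and $\limsup_n\alpha_n<1$. For $n\geq1$, define*

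$$\begin{cases}x_0\in E,\quad C_{1,i}=C,\\ \rho_n(x)=N\big((d(x,C_{n,i}))_{i\in I}\big),\quad r_n=\min_C\rho_n,\\ S_n(t)=\{x\in C:\rho_n(x)\le t\},\\ x_n=\Pi_{S_n(\tau(r_n))}x_0,\\ w_n=\Pi_{S_n((1+\theta_n)r_n)}x_0,\quad u_{n,i}=P_{C_{n,i}}w_n,\\ C_{n+1,i}=C_{n,i}\cap D_{n,i}(u_{n,i})\quad(i\in I_n),\\ C_{n+1,i}=C_{n,i}\quad(i\notin I_n).\end{cases}\tag{3.1}$$

*Then $r_n\uparrow r^*$, and $\{x_n\}$ converges strongly to*

$$x^*=\Pi_{S(\tau(r^*))}x_0.$$

*Moreover, $P_{C_{n,i}}x_n\to P_{F_i}x^*$ for each $i\in I$. If $F\ne\emptyset$, then $x^*=\Pi_Fx_0$. If $F=\emptyset$, then $r_n>0$ for all large $n$.*

*Proof.* We first check that the algorithm is well defined. By Lemma 2.6 and induction, the sets $C_{n,i}$ are closed and convex, decrease with $n$, and contain $F_i$. By (2.3), each $\rho_n$ is a supremum of continuous convex functions, and $\rho_n\le\rho_{n+1}\le\rho$. Thus $r_n\le r^*$ is attained, and both level sets in (3.1) are nonempty, closed and convex. Since the $F_i$ are closed and convex, $r^*$ is attained as well.

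Put $C_{\infty,i}=\bigcap_nC_{n,i}\supset F_i$. Lemma 2.4 gives $d(x,C_{n,i})\uparrow d(x,C_{\infty,i})$. The sums in (2.3) are finite, so we may interchange suprema to obtain

$$\rho_\infty(x):=\sup_n\rho_n(x)=N\big((d(x,C_{\infty,i}))_{i\in I}\big)\le\rho(x).$$

We use the notation $r_\infty$ and $S_\infty(t)$ of Lemma 2.5, and put $p(t)=\Pi_{S_\infty(t)}x_0$ for $t\ge r_\infty$.

The functions $\rho_\infty$ and $\rho$ need not coincide everywhere. They do coincide on the closed set

$$A=\{x\in C:d(x,C_{\infty,i})=d(x,F_i)\text{ for all }i\in I\}.$$

Next, we show that

$$p((1+\theta)r_\infty)\in A\quad\text{for every positive rational }\theta.\tag{3.2}$$

The levels $t_n=(1+\theta)r_n$ satisfy $t_n\ge r_\infty$ for large $n$, whether $r_\infty$ is positive or zero. Thus (2.4) holds with $\varepsilon_n=0$. By Lemmas 2.5 and 2.4,

$$w_n^\theta:=\Pi_{S_n((1+\theta)r_n)}x_0\to w:=p((1+\theta)r_\infty).$$

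Fix $i\in I$. Lemma 2.4 also gives

$$P_{C_{n,i}}w_n^\theta\to u:=P_{C_{\infty,i}}w.$$

Choose $n_k\to\infty$ with $\theta_{n_k}=\theta$ and $i\in I_{n_k}$. Then $u_{n_k,i}\to u$, and

$$u\in C_{n_k+1,i}\subset D_{n_k,i}(u_{n_k,i}).$$

Lemma 2.6(b) yields $u\in F_i$. Therefore

$$d(w,F_i)\le\|w-u\|=d(w,C_{\infty,i})\le d(w,F_i),$$

which proves (3.2).

It follows that $r_\infty\le r^*\le\rho(w)=\rho_\infty(w)\le(1+\theta)r_\infty$. Letting $\theta\downarrow0$, we obtain $r_\infty=r^*$, so $r_n\uparrow r^*$.

Next, let $\Lambda=[r^*,\infty)$ if $r^*>0$, and $\Lambda=\{0\}$ if $r^*=0$. We claim that

$$p(t)\in A\quad\text{and}\quad p(t)=\Pi_{S(t)}x_0\qquad(t\in\Lambda).\tag{3.3}$$

If $r^*=0$, the first assertion is (3.2). If $r^*>0$, choose positive rationals $\sigma_k$ with $(1+\sigma_k)r^*\downarrow t$. The sets $S_\infty((1+\sigma_k)r^*)$ decrease to $S_\infty(t)$. By Lemma 2.4, $p((1+\sigma_k)r^*)\to p(t)$. Since $A$ is closed, $p(t)\in A$.

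In either case $p(t)\in S(t)\subset S_\infty(t)$. As $p(t)$ minimizes $\phi(\cdot,x_0)$ over the larger set, it also does so over the smaller one. This proves (3.3).

Combining (3.3) with Lemmas 2.5 and 2.4, we conclude that

$$\Pi_{S_n(t_n)}x_0\to\Pi_{S(t)}x_0\quad\text{whenever (2.4) holds and }t\in\Lambda.\tag{3.4}$$

Finally, take $t_n=\tau(r_n)$ and $t=\tau(r^*)$. Since $\tau(0)=0$ and $\tau(r^*)\ge r^*$, we have $t\in\Lambda$. If $r_n=r^*$ for large $n$, then (2.4) is immediate. Otherwise $r_n<r^*$ for all $n$, and (1.2) gives (2.4) with

$$\varepsilon_n=\frac{(r^*-\tau(r_n))_+}{r^*-r_n}.$$

Hence $x_n\to x^*$.

By Lemma 2.4, $P_{C_{n,i}}x_n\to P_{C_{\infty,i}}x^*$. This limit equals $P_{F_i}x^*$, because $x^*\in A$ and nearest points are unique. The last two assertions of the theorem follow because $r^*$ is attained and $S(0)=F$. □

*Remark 3.2.* If $F\ne\emptyset$, then $r_n=0$ and

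$$x_n=w_n=u_{n,i}=\Pi_{\bigcap_jC_{n,j}}x_0.$$

In this case (3.1) reduces automatically to a shrinking version of (1.1) with one additional power. One need not know in advance whether $F$ is empty.

As in (1.1), the convex subproblems are assumed to be solved exactly. If each $I_n$ is finite, they involve only $C$ and finitely many half-spaces. The sets $C_{n,i}$ do not depend on $\tau$, so the same evaluations serve every admissible tolerance.

**Corollary 3.3.** *Let $E$ and $C$ be as in Theorem 3.1, and let $\{T_i\}_{i\in I}$ be any nonempty family of closed quasi-ϕ-asymptotically nonexpansive self-mappings of $C$. Let $\theta>0$ and $\limsup_n\alpha_n<1$. With $N(a)=\sup_ia_i$ and $\tau(r)=(1+\theta)r$, the sequence (3.1) converges strongly to the generalized projection of $x_0$ onto*

$$\Big\{x\in C:\ \sup_id(x,F_i)\le(1+\theta)\min_{v\in C}\sup_id(v,F_i)\Big\}.$$

*Under the hypotheses of Theorem ZS, this limit is $\Pi_Fx_0$.*

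*Proof.* Here $r^*\le\operatorname{diam}C$, and $\tau$ is admissible, so Theorem 3.1 applies. For the last assertion, note that Lipschitzian mappings are closed. □

*Remark 3.4.* The proof of Theorem 3.1 uses the mappings only through Lemma 2.6. That lemma remains true for the nonempty common fixed point set of a subfamily, if the corresponding sets (2.5) are intersected. Hence each $F_i$ may itself be such a set.

For two such sets, take $N(a)=\max\{a_1,a_2\}$ and $\tau(r)=(1+\theta)r$. Then $2r_n\uparrow d(F_1,F_2)$. The pairs $(P_{C_{n,1}}x_n,P_{C_{n,2}}x_n)$ converge strongly to a pair in $F_1\times F_2$ at distance at most $(1+\theta)d(F_1,F_2)$.

Under an error bound the tolerance can be removed. The constants in the bound need not be known.

**Theorem 3.5.** *In Theorem 3.1, assume also that $I$ is finite, $I_n=I$, $N$ is finite-valued, and each $T_i$ is continuous. Suppose that, for some $K,\gamma>0$,*

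$$d(u,F_i)\le K\|u-T_iu\|^\gamma\qquad(u\in C,\ i\in I).\tag{3.5}$$

*Put*

$$\delta_n=\min_{1\le m\le n}\Big(\theta_m+\max_i\|u_{m,i}-T_iu_{m,i}\|\Big),\qquad t_n=r_n+\frac1{\log(1+1/\delta_n)}.$$

*Then $\Pi_{S_n(t_n)}x_0$ converges strongly to $\Pi_{S(r^*)}x_0$, the generalized projection of $x_0$ onto the set of minimizers of $\rho$.*

*Proof.* Fix a positive rational $\theta$. The proof of (3.2) shows that $u_{m,i}$ converges to a point of $F_i$ along the indices with $\theta_m=\theta$. Since the $T_i$ are continuous and $I$ is finite, $\lim_n\delta_n\le\theta$. Thus $\delta_n\to0$ and $t_n\to r^*$.

Let $m\le n$ attain the minimum defining $\delta_n$. By (3.5),

$$d(w_m,F_i)\le d(w_m,C_{m,i})+K\delta_n^\gamma.$$

Write $\mathbf 1=(1,\dots,1)$. Applying $N$, we obtain

$$r^*\le\rho(w_m)\le(1+\theta_m)r_m+KN(\mathbf 1)\delta_n^\gamma\le r_n+r^*\delta_n+KN(\mathbf 1)\delta_n^\gamma.$$

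The last two terms are $o(1/\log(1+1/\delta_n))$. Hence $t_n\ge r^*$ for large $n$, and (3.4) applies with $t=r^*$. □

We now turn to necessity. Let $E=\mathbb R^3$ with the Euclidean norm and coordinates $(a,b,c)$, so that $\Pi=P$. Let $C$ be a cube $[-R,R]^3$ or, where indicated, all of $\mathbb R^3$. Take $I=\{1,2\}$, let $N$ be the maximum, and put

$$T_2(a,b,c)=(a,0,c).$$

The mapping $T_1:C\to C$ is unknown, firmly nonexpansive, and has a fixed point. Both mappings satisfy (2.2) with $\xi_n=0$.

By a *method* we mean a deterministic rule that may depend on $C$, $x_0$ and $T_2$. At step $n$ it chooses a point of $C$ from the previous answers and receives the exact value of $T_1$ there. It then names a point $x_n$, depending on the first $n$ answers. No continuity or computability is required of the rule. Any deterministic iteration using finitely many values of $T_1$ per step, including (3.1), becomes a method when its iterates are suitably repeated.

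**Lemma 3.6.** *Let $\varepsilon>0$, and let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $\mathbb R^2$ with $K_1\times[0,\varepsilon]\subset C$ and $K_\infty=\bigcap_mK_m\ne\emptyset$. Here $C$ may be a cube or $\mathbb R^3$. Suppose that a method converges whenever $F(T_1)=K_m\times\{h\}$ with $m<\infty$ and $h\in[0,\varepsilon]$.*

*Then there are firmly nonexpansive mappings $T^{(m)}:C\to C$, $1\le m\le\infty$, and integers $n_1<n_2<\cdots$ such that $F(T^{(m)})=K_m\times\{h_m\}$ with $h_m\in[0,\varepsilon]$, and*

$$\|x_{n_m}-p_m\|\le1/m\qquad(m<\infty).\tag{3.6}$$

*Here $p_m$ is the limit of the method for $T^{(m)}$, and $\{x_n\}$ is its output for $T^{(\infty)}$.*

*Proof.* For a convex $1$-Lipschitz function $H:C\to[0,\infty)$ that has a zero, let

$$T_Hx=\operatorname*{argmin}_{v\in C}\Big(H(v)+\tfrac12\|v-x\|^2\Big).$$

This proximal mapping is firmly nonexpansive, and its fixed points are the zeros of $H$.

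Let $H'\ge H$ be another such function. Write $\Phi,\Phi'$ for the two objectives, and put $y=T_Hx$ and $y'=T_{H'}x$. Strong convexity gives

$$\tfrac12\|y'-y\|^2\le\Phi(y')-\Phi(y)\le\Phi'(y)-\Phi(y)=H'(y)-H(y).\tag{3.7}$$

In particular, $y'=y$ if $H'(y)=H(y)$.

Call $(H,n)$ a *state* if two conditions hold. First, the zero set of $H$ is $K\times L$, where $K$ is one of the sets $K_m$ and $L\subset[0,\varepsilon]$ is a nondegenerate closed interval. Second, the first $n$ answers $y_1,\dots,y_n$ received by the method for $T_H$ satisfy $H(y_j)>0$. We begin with $H=d(\cdot,K_1\times[0,\varepsilon])$ and $n=0$, and use two operations.

*Shrinking.* Given sets $K'\subset K$ and $L'\subset L$ of the same kinds, put

$$H'=\max\{H,\ \sigma\,d(\cdot,K'\times L')\}.$$

Choose $\sigma\in(0,1]$ so small that $H'(y_j)=H(y_j)$ for $j\le n$. By (3.7) and induction on $j$, the first $n$ queries and answers are unchanged. Thus $(H',n)$ is a state with zero set $K'\times L'$.

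*Advancing.* Let $x$ be the next query and $y=T_Hx$. Choose $L'\subset L$, at most half as long as $L$, that does not contain the third coordinate of $y$. Shrink with $K'=K$. By (3.7), $T_{H'}x\to y$ as $\sigma\to0$. For small $\sigma$ we therefore have $T_{H'}x\notin K\times L'$, and $(H',n+1)$ is a state.

Consider any infinite chain of these operations. Its functions increase and have a common zero. Their supremum is therefore finite, convex and $1$-Lipschitz, and its zero set is the intersection of their zero sets. The supremum agrees with the function of each state at that state's recorded answers. By (3.7), it reproduces all those answers.

Suppose we have reached a state with planar set $K_m$. Advance indefinitely, and let $T^{(m)}$ be the proximal mapping of the supremum. Its fixed point set is $K_m\times\{h_m\}$, so the method converges for it to some $p_m$. Choose a state $(H,n_m)$ in this chain, with $n_m>n_{m-1}$ (where $n_0=0$), such that the $n_m$th output is within $1/m$ of $p_m$. Discard the later states, shrink to $K_{m+1}$, and repeat.

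The retained states form an infinite chain with infinitely many advances. Let $T^{(\infty)}$ be the proximal mapping of its supremum. Its fixed point set has the form $K_\infty\times\{h_\infty\}$. It gives the same first $n_m$ answers as $T^{(m)}$, which proves (3.6). □

**Theorem 3.7.** *For a tolerance function $\tau$, the following are equivalent.*

(i) *$\tau$ is admissible.*

(ii) *The sequence (3.1) converges strongly to $\Pi_{S(\tau(r^*))}x_0$ for all data satisfying the other hypotheses of Theorem 3.1.*

(iii) *In the three-dimensional setting above, for every cube $C$ and every $x_0\in C$, some method converges to $\Pi_{S(\tau(r^*))}x_0$ for all firmly nonexpansive $T_1:C\to C$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii), and suppose that (1.2) fails at some $r>0$.

In each case below we choose $x_0$, $\varepsilon$ and $K_m$, take a sufficiently large cube, and apply Lemma 3.6. Let $p_m$, $m\le\infty$, be the prescribed limit for $T^{(m)}$. By (iii) and (3.6),

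$$p_m\to p_\infty.\tag{3.8}$$

Note that, if $F_1=K\times\{h\}$ with $K$ compact and contained in $\{b>0\}$, then $r^*=\frac12\min\{b:(a,b)\in K\}$.

*Case 1: $\tau$ is not left continuous at $r$.* There are $\eta>0$ and $0<s_m\uparrow r$ with $|\tau(s_m)-\tau(r)|\ge\eta$. Put $s_\infty=r$ and

$$K_m=\{0\}\times[2s_m,2r],\qquad B=\tau(r)+\eta,\qquad x_0=(0,B,0),\qquad\varepsilon=\eta/2.$$

For $T^{(m)}$ we have $r^*=s_m$. If $t\ge s_m$, then $S(t)$ lies in $\{b\le t\}$ and contains $(0,\min\{t,B\},h_m)$. Consequently,

$$(B-\tau(s_m))_+\le\|p_m-x_0\|\le(B-\tau(s_m))_++\eta/2.$$

Thus $\|p_\infty-x_0\|\in[\eta,3\eta/2]$. For finite $m$, the number $\|p_m-x_0\|$ is either at most $\eta/2$ or at least $2\eta$. This contradicts (3.8).

*Case 2: $\tau$ is left continuous at $r$, but the second condition in (1.2) fails.* There are $\eta>0$ and $0<s_m\uparrow r$, with $s_m<r$, such that $t_m=\tau(s_m)$ satisfies

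$$r-t_m\ge\eta(r-s_m).$$

Since $s_m\le t_m<r$, we have $t_m\to r$ and $\tau(r)=r$.

Let $K_m$ be the triangle with vertices $(0,2r)$, $(1,2r)$ and $(1,2s_m)$. Then $K_\infty=[0,1]\times\{2r\}$. Take $x_0=(0,r,0)$ and $\varepsilon=\eta/2$. For $T^{(\infty)}$, the target set $S(r)$ contains $(0,r,h_\infty)$. Hence $\|p_\infty-x_0\|\le\eta/2$.

For $T^{(m)}$ with $m<\infty$, the target set is $S(t_m)$. Write $p_m=(a_m,b_m,c_m)$. Then $b_m\le t_m$, and some $(a_m',b_m')\in K_m$ satisfies

$$(a_m-a_m')^2+(b_m-b_m')^2\le t_m^2.$$

In particular, $b_m'\le2t_m$. The definition of $K_m$ gives $b_m'\ge2r-2a_m'(r-s_m)$, so

$$a_m'\ge\frac{r-t_m}{r-s_m}\ge\eta.$$

For large $m$ we also have $b_m'-b_m\ge2s_m-t_m>0$. Therefore

$$(a_m-a_m')^2\le t_m^2-(2s_m-t_m)^2\to0.$$

It follows that $\liminf_m\|p_m-x_0\|\ge\eta$, which again contradicts (3.8). □

The last theorem shows that giving up the nearest point does not make exact minimization possible, and that boundedness of $C$ cannot be omitted.

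**Theorem 3.8.** *In the three-dimensional setting above, the following hold.*

(a) *Let $C=[-2,2]^3$. No method converges to a minimizer of $\rho$ for every firmly nonexpansive $T_1$. The same is true for the least-squares gauge with equal weights.*

(b) *Let $C=\mathbb R^3$. Suppose that a method converges to a common fixed point whenever there is one. Then its output is unbounded for some firmly nonexpansive $T_1$ for which $r^*=1$ and this value is attained.*

*Proof.* (a) Let $\ell_m$ be the affine function on $[0,1]$ with endpoint values $2-1/m$ and $2-1/(m+1)$. Place the smaller value at $0$ for even $m$, and at $1$ for odd $m$. The sets

$$K_m=\{(a,b):0\le a\le1,\ \ell_m(a)\le b\le2\}$$

decrease to $[0,1]\times\{2\}$.

For either gauge, the minimizers of $\rho$ are the midpoints of nearest pairs in $F_1\times F_2$. When $F_1=K_m\times\{h\}$, the minimizer is unique, and its first coordinate is $0$ for even $m$ and $1$ for odd $m$. If the stated method existed, Lemma 3.6 with $\varepsilon=1$ would give a mapping $T^{(\infty)}$ for which its output diverges. This is a contradiction.

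(b) Take

$$K_m=\{(a,b):a\ge0,\ \max\{0,2-2a/m\}\le b\le2\}.$$

If $F_1=K_m\times\{h\}$, then $F=[m,\infty)\times\{0\}\times\{h\}$. In Lemma 3.6 we therefore have $\|p_m\|\ge m$, so the output for $T^{(\infty)}$ is unbounded. Since $K_\infty=[0,\infty)\times\{2\}$, this mapping has $r^*=1$, attained at $(0,1,h_\infty)$. □
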